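# Exact SDP Relaxations for Families of Quadratic Constraints: A Classification and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a family Γ of quadratic functions that contains the squared norm of each type of variable. Consider all quadratically constrained quadratic programs (QCQPs) built from nonnegative combinations of copies of members of Γ, with arbitrary right-hand sides. We ask when all of them have exact semidefinite programming (SDP) relaxations.

When every direction of a variable can be coupled to another variable, we give a necessary and sufficient condition. There must be closed convex sets with nonempty interior that are stable under blockwise minimization, and a curvature inequality must hold along the lines they contain. For scalar variables no coupling assumption is needed, and each connected component of Γ must either be convex or satisfy the Kim–Kojima sign condition after shifts and sign changes. For vector variables there are further exact classes, and exactness of a finite rational family is undecidable. If a rational family is not exact, its approximate feasibility problem is NP-hard and the Lasserre hierarchy needs linear order.

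We also give a counterexample to a recent exactness theorem for single-layer ReLU networks, and prove exactness for a sign-restricted class of networks of any depth.

**Key words.** QCQP, exact SDP relaxation, collinearity, invariant cone, complexity dichotomy, safety verification.

**MSC classification.** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

Safety verification asks whether a neural network maps a set of perturbed inputs into a prescribed set. A ReLU unit can be described by quadratic constraints, so the question leads to a QCQP. Verifiers such as DeepSDP bound this QCQP by its SDP relaxation [RSL18, FMP22], and they lose nothing when the relaxation is exact.

Azuma, Kim and Yamashita [AKY25] study exactness through the collinearity criterion of Zhang [Z20]. They turn a relaxed solution into a true one by projecting Gram vectors onto a fixed vector $e$. Their conclusion, that the relaxation is exact for every single-layer network over a ball, does not hold (Example 6.1). Their method, however, raises a general question. Projection is one rule for making Gram vectors collinear, and it works for convex functions. Replacing each vector by its length is another, and it works under the sign condition of Kim and Kojima [KK03]. *For which constraints does some rule work?*

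A rule that acts on each variable separately still works when the constraints are copied, connected through shared variables and given new right-hand sides. We therefore study families of quadratic functions, and call a family exact if all feasible QCQPs built from it in this way have exact relaxations.

Many sufficient conditions for exactness are known. They use signs and sparsity [KK03, SL14, AFKY22, AFKY23], the geometry of the Lagrange multipliers [BY20, KW21], or continuous choices of minimizers of the Lagrangian [CDRS25]. For a single instance, some of the conditions in [KW21] are also necessary for convex hull exactness, under a facial exposedness assumption. Closest to our setting, Kojima, Kim and Arima [KKA26a, KKA26b] combine known exact classes into separable and sparse QCQPs. To our knowledge, it was not known which classes remain exact under arbitrary composition.

We prove the following for families that contain the squared norms.

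1. **Classification (Theorem 3.2).** Under a nondegeneracy assumption on the couplings, exactness is equivalent to the existence of stable convex sets satisfying a curvature condition. Convex QCQPs correspond to the whole space, and the sign condition corresponds to an orthant.
2. **Dichotomy (Theorem 4.1).** For a rational family, either the basic SDP relaxation is always exact, or approximate feasibility is NP-hard.
3. **Scalar variables (Theorem 5.1).** On each connected component, convexity and the sign condition (up to shifts and sign changes) are the only possibilities. This is a converse to [KK03, SL14].
4. **Vector variables (Sections 5.2–5.4).** Every closed convex set with nonempty interior and no lines gives an exact class, with no limit on the number of constraints. Irreducible homogeneous equality constraints, coupled by distances, admit a linear-algebraic test. In general, exactness of a family is undecidable.

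The sufficient conditions apply to individual QCQPs. The converses concern whole families: an inexact family can still have exact instances.

The use of operations that preserve all constraints, and the reduction to a core, come from the theory of constraint satisfaction [JCG97, TZ16]. Lemma 2.4 has a finite-domain analogue in [BGS23]. Theorem 4.1 is in the spirit of [BJO12], which treats languages that contain linear programming.

Section 2 sets up families and their Gram representation. Section 3 proves the classification, and Section 4 the dichotomy. Section 5 derives explicit criteria. Section 6 returns to neural networks, and Section 7 concludes.

## 2 Preliminaries

### 2.1 QCQPs and their SDP relaxations

We write quadratic functions without constant terms, $f(x)=x^TQx+2q^Tx$, and put

$$f^\circ(x)=x^TQx,\qquad \hat f(x,X)=Q\bullet X+2q^Tx=f(x)+Q\bullet(X-xx^T).$$

A QCQP and its SDP relaxation are

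$$v^*=\inf\{f_0(x): f_p(x)\le b_p,\ p\in[m]\},\tag{P}$$

$$v^*_{\rm SDP}=\inf\{\hat f_0(x,X): \hat f_p(x,X)\le b_p,\ p\in[m],\ X\succeq xx^T\}.$$

The relaxation is *exact* if $v^*=v^*_{\rm SDP}$.

For a nonempty closed convex set $D$, let $N_D(x)$ be its outward normal cone at $x$. Let $\operatorname{rec}D$ be its recession cone and $\operatorname{lin}D=\operatorname{rec}D\cap(-\operatorname{rec}D)$ its lineality space. The set is *line-free* if $\operatorname{lin}D=\{0\}$.

A set of vectors is *acute* if all inner products between its members are nonnegative. The closed convex cone generated by an acute set is acute, and hence line-free.

### 2.2 Families of quadratic functions

Fix a finite set of *types*. A variable of type $s$ takes values in $V_s=\mathbb R^{n_s}$. A *family* Γ is a set of quadratic functions

$$g(x^1,\dots,x^k)=\sum_{i,j}(x^i)^TQ_{ij}x^j+2\sum_i q_i^Tx^i,\qquad Q_{ji}=Q_{ij}^T.$$

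The number $k$ and the types $s_1,\dots,s_k$ of the arguments may depend on $g$.

Given finitely many typed variables, a *term* is a member of Γ applied to some of them, with matching types and with repetitions allowed. A *Γ-function* is a finite nonnegative combination of terms. A *Γ-QCQP* is a problem (P) in which all $f_p$ are Γ-functions and $b$ is arbitrary. We call Γ **exact** if every feasible Γ-QCQP has an exact relaxation.

**Assumption 2.1.** For every type, Γ contains the function $\|x\|^2$ of one variable of that type.

**Assumption 2.2.** For every type $s$, the ranges of the blocks $Q_{ij}$ with $g\in\Gamma$, $i\ne j$ and $s_i=s$ together span $V_s$.

Assumption 2.1 allows ball constraints. Any strictly convex quadratic function on $V_s$ serves equally well, after an affine change of coordinates. Assumption 2.2 says that every direction of a variable can interact with another variable. It holds, for example, if Γ contains $\|x-y\|^2$ for every type.

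### 2.3 Gram matrix representation and collinearity

Take $e$ to be the first unit vector. The Gram vectors of a variable of type $s$ are the rows of a matrix $U=(u_0,u_1,\dots)$ whose columns lie in $V_s$, with finitely many columns nonzero. The rows are collinear with $e$ exactly when $U=\iota(x):=(x,0,0,\dots)$ for some $x$. Define

$$f[U^1,\dots,U^N]=f(u^1_0,\dots,u^N_0)+\sum_{l\ge1}f^\circ(u^1_l,\dots,u^N_l).$$

This equals $\hat f(x,X)$ when the stacked columns satisfy $x=u_0$ and $X-xx^T=\sum_{l\geq1}u_lu_l^T$. Every pair with $X\succeq xx^T$ has such a representation.

**Definition 2.3.** A *collinearization* of Γ assigns to each type $s$ and each matrix $U$ of that type a point $T(U)\in V_s$, such that

$$g(T(U^1),\dots,T(U^k))\le g[U^1,\dots,U^k]\tag{1}$$

for all $g\in\Gamma$ and all $U^1,\dots,U^k$.

Inequality (1) then holds for all Γ-functions. Assumption 2.1 gives $\|T(U)\|\le\|U\|_F$, and in particular $T(\iota(0))=0$.

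A *bounded list* is a finite list $f=(f_1,\dots,f_m)$ of terms that includes $\|x^i\|^2$ for each of its variables. For such a list, the set

$$R(f)=\{b\in\mathbb R^m: f(x)\le b\text{ for some }x\}$$

is closed.

**Lemma 2.4.** *Under Assumption 2.1, the following are equivalent:*

*(i) Γ is exact;*

*(ii) $R(f)$ is convex for every bounded list $f$;*

*(iii) Γ has a collinearization.*

*Proof.* (i)⇒(ii). Suppose $b\in\operatorname{conv}R(f)\setminus R(f)$. The system $f(x)\le b$ is infeasible, while its relaxation is feasible. Replace $b_1,b_2,\dots$ one at a time by $\max\{b_p,0\}$. At the end $x=0$ is feasible, so there is a first step $p$ at which the system becomes feasible. Minimize $f_p$ over the compact feasible set at that step. The minimum exceeds the original $b_p$, but the relaxation has value at most $b_p$. This contradicts (i).

(ii)⇒(iii). Regard $T$ as a point in the product of the balls of radii $\|U\|_F$. This product is compact, and each inequality (1) is a closed condition. It therefore suffices to satisfy finitely many of them.

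Introduce one variable for each matrix that occurs in these inequalities, and form the bounded list $f$ of the terms involved. Choose $r\ge1$ so that all columns after $u_r$ vanish. Then $f[U^1,\dots,U^N]$ is the average of the $2r$ vectors $f(u_0\pm\sqrt r\,u_l)$, $l\in[r]$. By (ii) it lies in $R(f)$, which gives the required values of $T$.

(iii)⇒(i). Apply $T$ to a Gram representation of any feasible point of the relaxation. ∎

## 3 Exactness conditions

### 3.1 Main theorem

**Definition 3.1.** Let $D=(D_s)$ be a system of nonempty sets $D_s\subseteq V_s$. A *$D$-section* of type $s$ is a function of one variable of type $s$, obtained from a Γ-function by fixing each other variable at a point of the set of its type. The system is *stable* if every strictly convex $D$-section of type $s$ has its unconstrained minimizer in $D_s$.

Under Assumption 2.1, stable sets contain the origin, because $\|x\|^2$ is a section.

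**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, Γ is exact if and only if there are closed convex sets $D_s\subseteq V_s$ with nonempty interior and maps $\psi_s:L_s\to L_s^\perp$, where $L_s=\operatorname{lin}D_s$, such that*

*(C1) $D$ is stable;*

*(C2) $g^\circ(\psi_{s_1}(u^1),\dots,\psi_{s_k}(u^k))\le g^\circ(u^1,\dots,u^k)$ for all $g\in\Gamma$ and $u^i\in L_{s_i}$.*

The condition has two extreme cases.

- If $D_s=V_s$ for all $s$, then (C1) is automatic and (C2) says that all members of Γ are convex.
- If all $D_s$ are line-free, then (C2) holds with $\psi=0$ and only stability remains.

Suppose that the blocks $Q_{ij}$ preserve no system of subspaces other than $(\{0\})$ and $(V_s)$. Lemma 3.5 below shows that only these two cases can then occur. Such a family is exact if and only if it is convex or has stable line-free closed convex sets with nonempty interior.

Assumption 2.2 cannot be omitted. For homogeneous functions of a single vector variable, the unit ball is stable whether or not the family is exact.

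### 3.2 Stable sets

In this subsection the sets $D_s$ are nonempty, closed and convex. The first lemma relates stability to the condition that negative gradients point inward:

$$\nu^T\nabla_i g(z)\ge0\quad\text{for all }g\in\Gamma,\ z\in\textstyle\prod_jD_{s_j},\ i\in[k],\ \nu\in N_{D_{s_i}}(z^i).\tag{2}$$

**Lemma 3.3.** *Condition (2) implies stability. The converse holds if Γ contains $\|x-y\|^2$ for every type.*

*Proof.* Let $x$ minimize a strictly convex section $h$ over $D_s$. Then $\nu=-\nabla h(x)$ belongs to $N_{D_s}(x)$. Summing (2) over the occurrences of the free variable gives $\nu^T\nabla h(x)\ge0$. Hence $\nabla h(x)=0$.

For the converse, fix all arguments of $g$ except the $i$th at $z$, and add $t\|x-z^i\|^2$. For large $t$, the minimizer

$$z^i-\tfrac12(Q_{ii}+tI)^{-1}\nabla_ig(z)$$

lies in $D_{s_i}$. Thus $\nu^T(Q_{ii}+tI)^{-1}\nabla_ig(z)\ge0$. Multiply by $t$ and let $t\to\infty$. ∎

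**Lemma 3.4.** *Let $D$ be stable. Fix some variables of a Γ-function at points of $D$, and suppose that the result is strictly convex in the remaining variables. Then every block of its minimizer lies in the corresponding $D_s$.*

*Proof.* Take the minimizer over the product of the sets $D_s$. Each of its blocks minimizes a strictly convex $D$-section over $D_s$. By stability, that block is the unconstrained minimizer of the section. So all partial gradients vanish. ∎

**Lemma 3.5.** *Suppose that Assumptions 2.1 and 2.2 hold and $D$ is stable. Let $E_s=\operatorname{lin}D_s$ for all $s$, or $E_s=\operatorname{span}D_s$ for all $s$. Then every block, including $i=j$, satisfies*

$$Q_{ij}E_{s_j}\subseteq E_{s_i},\qquad Q_{ij}E_{s_j}^\perp\subseteq E_{s_i}^\perp.$$

*Moreover, $E_s$ is spanned by the spaces $Q_{ij}E_{s_j}$ with $i\neq j$ and $s_i=s$.*

*Proof.* If an affine map sends $D_{s'}$ into $D_s$, its linear part sends $E_{s'}$ into $E_s$.

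Fix $g$ and $i\ne j$. Consider the section of $g$ in its $i$th argument, plus $t\|x\|^2$ with $t$ large. We may also add a section of a second member of Γ, in one argument of the same type, with diagonal block $Q'$. The minimizer is an affine function of $z^j$. Therefore

$$(S+tI)^{-1}Q_{ij}E_{s_j}\subseteq E_{s_i}\quad\text{for }S\in\{Q_{ii},\,Q_{ii}+Q'\}.$$

Expand $(S+tI)^{-1}=t^{-1}I-t^{-2}S+O(t^{-3})$. The first coefficient gives $Q_{ij}E_{s_j}\subseteq E_{s_i}$. The second, after subtracting the two choices of $S$, gives

$$Q'Q_{ij}E_{s_j}\subseteq E_{s_i}.\tag{3}$$

Since $Q_{ij}^T=Q_{ji}$, the off-diagonal blocks also preserve the orthogonal complements. Projecting the spanning condition in Assumption 2.2 onto $E_s$ now gives the last assertion. Together with (3), this shows that every diagonal block $Q'$ of type $s$ preserves $E_s$. Being symmetric, it also preserves $E_s^\perp$. ∎

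### 3.3 Sufficiency

The next proposition implies the "if" part of Theorem 3.2. As in many exactness proofs, we obtain a rank-one solution from a positive definite Lagrangian Hessian. Stability confines the kernel of this Hessian to the lineality space, and (C2) then removes it.

**Proposition 3.6.** *Suppose that Assumptions 2.1 and 2.2 hold and that $D,\psi$ are as in Theorem 3.2. Let $f_1,\dots,f_m$ be Γ-functions of $x=(x^1,\dots,x^N)$, and let $\bar X\succeq\bar x\bar x^T$. Then some $x\in\mathbf D:=\prod_iD_{s_i}$ satisfies $f_p(x)\le\hat f_p(\bar x,\bar X)$ for all $p$.*

*Proof.* Add $\|x\|^2$ to the list and put $b_p=\hat f_p(\bar x,\bar X)$.

Form a Γ-function $h(x,z)$ by adding finitely many terms to $\|x\|^2$. In each added term, one argument is some $x^i$ and the others are new variables $z^j$, each used once. By Assumption 2.2, these terms can be chosen so that the bilinear part of $h$ is $2x^TBz$ with $B$ surjective. Fix $\bar z$ with each block in the interior of the set of its type.

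For $\varepsilon>0$, minimize the relaxed value of $h(\cdot,\bar z)$ subject to

$$\hat f_p(x,X)\le b_p+\varepsilon\ \text{ for all }p,\qquad X\succeq xx^T.$$

The feasible set is compact, and $(\bar x,\bar X)$ satisfies the scalar inequalities strictly. So there are an optimal solution $(x^*,X^*)$ and Lagrange multipliers $\mu\ge0$. Write

$$\ell(x,z):=h(x,z)+\sum_p\mu_pf_p(x)=x^TSx+2x^T(c+Bz)+\ell(0,z).$$

The pair $(x^*,X^*)$ minimizes $\ell(x,\bar z)+S\bullet(X-xx^T)$ over all $X\succeq xx^T$. If $P$ is the orthogonal projection onto $\ker S$, it follows that

$$S\succeq O,\qquad P(c+B\bar z)=0,\qquad S\bullet(X^*-x^*x^{*T})=0.\tag{4}$$

*The kernel of $S$ lies in $\operatorname{lin}\mathbf D$.* Let $z$ be close to $\bar z$ and let $\eta>0$. By Lemma 3.4, the minimizer

$$x_\eta=-(S+\eta I)^{-1}(c+Bz)$$

of $\ell(\cdot,z)+\eta\|\cdot\|^2$ lies in $\mathbf D$. Consequently,

$$\lim_{\eta\downarrow0}\eta x_\eta=-PB(z-\bar z)\in\operatorname{rec}\mathbf D.$$

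Since $B$ is surjective, these vectors fill a neighborhood of the origin in $\ker S$. Hence $\ker S\subseteq\operatorname{lin}\mathbf D$.

*The kernel is trivial.* Let $u\in\ker S$, and let $v$ be obtained by applying ψ to each block of $u$. Condition (C2) for the squared norms gives $\|v\|\le\|u\|$ and $\psi(0)=0$. Applying (C2) to the Γ-function $\ell-\|x\|^2$ at $(u,0)$ gives

$$v^TSv-\|v\|^2\le-\|u\|^2.$$

Since $S\succeq O$, we obtain $v\in\ker S$ and $\|v\|=\|u\|$. But $v$ is orthogonal to $\operatorname{lin}\mathbf D\supseteq\ker S$. So $v=0$ and $u=0$.

Thus $S\succ O$, and (4) gives $X^*=x^*x^{*T}$. Hence $f_p(x^*)\le b_p+\varepsilon$ for all $p$. The point $x^*$ minimizes $\ell(\cdot,\bar z)$, so it lies in $\mathbf D$ by Lemma 3.4. These points remain bounded as $\varepsilon\downarrow0$, and any limit point has the required properties. ∎

### 3.4 Necessity

*Proof of the "only if" part of Theorem 3.2.* Let Γ be exact.

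*Step 1: an idempotent collinearization.* By Lemma 2.4, the collinearizations form a nonempty compact Hausdorff space. They also form a semigroup under

$$(T\cdot T')(U)=T\big(\iota(T'(U))\big).$$

For fixed $T'$, the map $T\mapsto T\cdot T'$ is continuous. The Ellis–Numakura lemma [E58] states that a nonempty compact Hausdorff semigroup with this one-sided continuity has an idempotent. Fix $T=T\cdot T$, and let $F_s\subseteq V_s$ be its image in type $s$. Then $0\in F_s$, and $T(\iota(z))=z$ for all $z\in F_s$.

*Step 2: stable sets.* Let $x$ minimize a strictly convex $F$-section $h$. Since $T\circ\iota$ fixes the parameters of $h$, inequality (1) gives $h(T(\iota(x)))\le h(x)$. Hence $x=T(\iota(x))\in F_s$, and $F$ is stable.

The Hessian of a section does not depend on its parameters, and its minimizer is affine in them. So the sets $K_s=\overline{\operatorname{conv}}\,F_s$ are also stable. Put

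$$A_s=\operatorname{span}K_s,\qquad\Lambda_s=\operatorname{lin}K_s,\qquad D_s=K_s+A_s^\perp.$$

Each $D_s$ is closed and convex, has nonempty interior, and has lineality space $L_s=\Lambda_s\oplus A_s^\perp$.

By Lemma 3.5 applied to $K$, all blocks preserve the spaces $A_s^\perp$. Changing the parameters of a strictly convex section by vectors in these spaces therefore changes its minimizer by a vector in $A_s^\perp$. This proves (C1).

*Step 3: $T$ agrees with projection onto $e$ in the directions of $\Lambda_s$.* Fix $U=(u_0,u_1,\dots)$ of type $s$, a function $g\in\Gamma$, and $i\ne j$ with $s_i=s$. Apply (1) with $U$ in position $i$, with $\iota(z)$ in position $j$ for some $z\in F_{s_j}$, and with $\iota(0)$ elsewhere. The terms involving only $z$ cancel, leaving

$$(T(U)-u_0)^TQ_{ij}z\le C,$$

where $C$ does not depend on $z$. This bound extends to $z\in K_{s_j}$. Hence $T(U)-u_0$ is orthogonal to $Q_{ij}\Lambda_{s_j}$. These spaces span $\Lambda_s$ by Lemma 3.5, so

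$$T(U)-u_0\perp\Lambda_s.\tag{5}$$

*Step 4: the curvature condition.* For $u\in L_s$ and $\tau>0$, define

$$\psi^\tau(u)=\tau^{-1}\,T\big((0,\tau u,0,\dots)\big).$$

This vector lies in $A_s$, and it is orthogonal to $\Lambda_s$ by (5). So it lies in $L_s^\perp$. Also $\|\psi^\tau(u)\|\le\|u\|$. Dividing (1) by $\tau^2$ gives, for fixed $g$ and $u^1,\dots,u^k$,

$$g^\circ(\psi^\tau(u^1),\dots,\psi^\tau(u^k))\le g^\circ(u^1,\dots,u^k)+O(1/\tau).$$

By compactness of a product of balls, the maps $\psi^\tau$ have a cluster point ψ in the topology of pointwise convergence as $\tau\to\infty$. It satisfies (C2). ∎

## 4 Complexity of inexact families

For $\delta>0$, the *δ-feasibility problem* of Γ is the following. The input is a rational system of inequalities $f_p(x)\le b_p$ with Γ-functions $f_p$, including a bound on each $\|x^i\|^2$. The task is to distinguish feasible systems from those in which every point violates some inequality by more than δ.

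The Lasserre relaxation of order $r$ is *feasible* if there is a linear functional $\mathcal E$ on polynomials of degree at most $2r$ such that $\mathcal E(1)=1$, $\mathcal E(w^2)\ge0$ and $\mathcal E((b_p-f_p)w^2)\ge0$ for all polynomials $w$ of admissible degree.

**Theorem 4.1.** *Let Γ have rational coefficients and satisfy Assumption 2.1.*

*(a) If Γ is exact, δ-feasibility is solvable in time polynomial in the input size and $\log(1/\delta)$.*

*(b) If Γ is not exact, δ-feasibility is NP-hard for some fixed $\delta>0$. Moreover, there are infeasible systems in $n$ scalar variables, with $n$ arbitrarily large, whose Lasserre relaxations of order $\Omega(n)$ are feasible.*

*Proof.* (a) By Lemma 2.4(iii), for any right-hand side, a system is feasible exactly when its SDP relaxation is. The relaxation is explicitly bounded, so the ellipsoid method [GLS88] distinguishes the two cases.

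(b) By Lemma 2.4, there is a bounded list $f$ for which the closed set $R=R(f)$ is not convex. Hence two points $a^0,a^1\in R$ are joined by an open segment disjoint from $R$. Write $a(t)=(1-t)a^0+ta^1$.

The set $R$ is closed under increasing coordinates. We may therefore increase $a^0$ and $a^1$ slightly to rational vectors, and choose $\delta>0$, so that

$$a(t)+\delta\mathbf 1\notin R\quad\text{for }t\in[1/3,2/3].\tag{6}$$

Choose $\xi_0,\xi_1$ with $f(\xi_0)\le a^0$ and $f(\xi_1)\le a^1$.

Given a 3-CNF formula, introduce a copy $\xi^v$ of the variables of $f$ for each Boolean variable $v$. For a clause on distinct variables $v_1,v_2,v_3$, let $\Delta\subseteq[0,1]^3$ be the convex hull of its seven satisfying assignments. Require that $(f(\xi^{v_1}),f(\xi^{v_2}),f(\xi^{v_3}))$ belong to

$$\{(y^1,y^2,y^3): \text{for some }t\in\Delta,\ y^j\le a(t_j)\text{ for }j=1,2,3\}.$$

This rational polyhedron is closed under decreasing coordinates. So it is described by finitely many inequalities with nonnegative coefficients, which we normalize to sum to one. These give inequalities on Γ-functions. Only eight polyhedra occur, so the reduction takes polynomial time. We also add fixed norm bounds that $\xi_0$ and $\xi_1$ satisfy.

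A satisfying assignment gives a feasible point with $\xi^v\in\{\xi_0,\xi_1\}$.

Conversely, suppose that a point violates no inequality by more than δ. For each $v$, the set

$$J_v=\{t\in[0,1]:f(\xi^v)\le a(t)+\delta\mathbf1\}$$

is an interval. By (6) it lies in $[0,1/3)$ or in $(2/3,1]$. Assign $v$ the value 0 or 1 accordingly. For each clause, some $t\in\Delta$ has $t_j\in J_{v_j}$ for all $j$. This $t$ is at $\ell_1$-distance less than 1 from the assigned vertex. Every point of Δ is at $\ell_1$-distance at least 1 from the falsifying vertex. Hence the clause is satisfied, which proves NP-hardness.

For the last assertion, let $\chi_\tau$ denote the multilinear indicator of an assignment $\tau\in\{0,1\}^3$ to the variables of a clause. We use the following theorem of Grigoriev and Schoenebeck [G01, S08]. For some $c>0$ and all large $N$, there are an unsatisfiable 3-CNF formula in variables $t_1,\dots,t_N$ and a linear functional $\mathcal E$ on polynomials of degree at most $cN$ such that:

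- $\mathcal E(1)=1$, and $\mathcal E$ is nonnegative on squares;
- $\mathcal E$ vanishes on multiples of each $t_v^2-t_v$, and on multiples of the indicator of the falsifying assignment of each clause.

Apply the reduction to this formula and substitute $\xi^v=\xi_0+t_v(\xi_1-\xi_0)$. The slack σ of a clause inequality agrees with $\sum_\tau\sigma(\tau)\chi_\tau^2$ modulo the polynomials $t_v^2-t_v$, and $\sigma(\tau)\ge0$ for satisfying τ. Thus $\mathcal E(\sigma w^2)\ge0$ whenever $2\deg w+6\le cN$. The norm bounds are handled in the same way. The system is infeasible and has $O(N)$ scalar variables, as required. ∎

## 5 Explicit criteria

### 5.1 Scalar variables

Suppose that $V_s=\mathbb R$ for all $s$. Form a graph on the types by joining $s_i$ and $s_j$ whenever $i\ne j$ and $Q_{ij}\ne0$ in some member of Γ. Loops are allowed.

For a connected component $H$, let $\Gamma_H$ be obtained by setting to zero all arguments whose types lie outside $H$. If each coordinate of one QCQP is given its own type, the graph is its aggregate sparsity graph.

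**Theorem 5.1.** *Let all variables be scalar, and let Assumption 2.1 hold. Then Γ is exact if and only if each component $H$ satisfies at least one of the following:*

*(a) every member of $\Gamma_H$ is convex;*

*(b) there are $\alpha_s\in\mathbb R$ and $\sigma_s\in\{\pm1\}$ such that, after substituting $x=\alpha_s+\sigma_sx'$ in every argument of type $s$, all members of $\Gamma_H$ have nonpositive off-diagonal and linear coefficients.*

*For a finite rational family, this can be tested in polynomial time.*

*Proof.* Each $g\in\Gamma$ is the sum of its parts on the components. Since collinearizations fix zero, Γ has a collinearization exactly when every $\Gamma_H$ has one. So we may assume that the graph is connected.

In case (a), take $T(U)=u_0$. In case (b), take

$$T(U)=\alpha_s+\sigma_s\|U-\iota(\alpha_s)\|_F.$$

Then (1) follows from the Cauchy–Schwarz inequality, as in [KK03].

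Conversely, let Γ be exact.

*The graph has no edge.* Every member of Γ is then a sum of univariate functions $h(x)=ax^2+2cx$. Take a collinearization and put $t=T((0,1,0,\dots))$. By (1), each such $h$ satisfies $at^2+2ct\le a$. If $t=0$, this gives (a). Otherwise it says that $t\,h'(\alpha)\le0$ for $\alpha=(t^2-1)/(2t)$. This is (b) with $\sigma=\operatorname{sign}t$.

*The graph has an edge.* Now Assumption 2.2 holds. Take $D$ from Theorem 3.2. By Lemma 3.5 and connectivity, either all $D_s$ equal $\mathbb R$ or none does. In the first case, (C2) gives (a).

In the second case, let $I_s\subseteq D_s$ be the set of minimizers of strictly convex $D$-sections of type $s$. Put $\alpha_s=\inf I_s$ and $\beta_s=\sup I_s$. At least one of them is finite. Also $\alpha_s<\beta_s$, because varying a coupled parameter moves the minimizer.

We claim that every $D$-section $h$ of type $s$ satisfies

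$$h'(\alpha_s)\le0\ \text{ if }\alpha_s\text{ is finite},\qquad h'(\beta_s)\ge0\ \text{ if }\beta_s\text{ is finite}.\tag{7}$$

For $\gamma\in I_s$, the function $(x-\gamma)^2$ is a section up to an additive constant. Fix $t>0$ such that $h+t(x-\gamma)^2$ is strictly convex. Its minimizer is at least $\alpha_s$, so

$$h'(\alpha_s)+2t(\alpha_s-\gamma)\le0.$$

Letting $\gamma\to\alpha_s$ proves the first inequality. The second is symmetric.

Suppose that some $I_s$ is bounded. The two inequalities in (7) then bound $D_{s'}$ for each neighbor $s'$, so all $I_s$ are bounded. Put $d_s=\beta_s-\alpha_s>0$. Apply the two inequalities to sections of $g$, with the parameters at suitable opposite endpoints, and subtract. This gives

$$Q_{ii}d_{s_i}\ge\sum_{j\ne i}|Q_{ij}|d_{s_j}.$$

Scaled diagonal dominance implies (a).

Otherwise, change signs so that every $\alpha_s$ is finite and every $\beta_s$ is $+\infty$. By (7), $\nabla_ig(z)\le0$ whenever $z^i=\alpha_{s_i}$ and the other arguments lie in $D$. Letting $z^j\to+\infty$ gives $Q_{ij}\le0$. Taking $z^j=\alpha_{s_j}$ for all $j$ shows that the shifted linear coefficients are nonpositive. This is (b).

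Finally, (a) is a semidefiniteness test. In (b), the signs on a component are determined up to one global change, and the shifts are found by linear programming. ∎

### 5.2 Exact classes beyond orthants

The sufficient half of Theorem 3.2 gives a condition for a single QCQP.

**Corollary 5.2.** *Let $D\subseteq\mathbb R^n$ be a closed, convex, line-free set with nonempty interior. Suppose that*

$$\nu^T\nabla f_p(x)\ge0\quad\text{for all }x\in D,\ \nu\in N_D(x),\ p=0,\dots,m.$$

*Then the SDP relaxation of (P) is exact for every $b$, and restricting (P) to $D$ does not change its value.*

*Proof.* Translate so that $0\in D$, and move the resulting constants out of the functions. The family $\{f_0,\dots,f_m,\|x\|^2,\|x-y\|^2\}$ satisfies (2) and both assumptions. Apply Lemma 3.3 and Proposition 3.6. ∎

For a cone $D$ with dual cone $D^*$, a function $x^TQx+2q^Tx$ satisfies the hypothesis when $-q\in D$ and

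$$y^TQx\le0\quad\text{for all }x\in D,\ y\in D^*\text{ with }y^Tx=0.$$

Such matrices $Q$ are the Z-transformations of Perron–Frobenius theory on cones [SV70, GT09]. The nonnegative orthant gives the condition of [KK03]. Other cones give other classes.

**The second-order cone.** The relaxation is exact if every $f_p$ has data

$$Q^p=\begin{bmatrix}\alpha_p&\beta_p^T\\ \beta_p&B_p\end{bmatrix},\quad B_p\succeq\alpha_pI,\qquad q^p=\begin{bmatrix}\gamma_p\\ r_p\end{bmatrix},\quad\gamma_p\le-\|r_p\|,$$

with arbitrary $\alpha_p$ and $\beta_p$. Indeed, the nonzero orthogonal pairs are positive multiples of $x=(1,v)$ and $y=(1,-v)$ with $\|v\|=1$. For these, $y^TQ^px=\alpha_p-v^TB_pv\le0$.

For $n\ge3$, no affine change of variables puts this class under the sign condition. The class contains both signs of $\|x\|^2$, $x_1x_2$ and $x_1x_3$, so these three forms would have to become diagonal simultaneously. The matrices of the last two would then commute, which they do not.

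**The positive semidefinite cone.** Let the variable be a symmetric matrix $Y$. The relaxation is exact if every $f_p$ has the form

$$\operatorname{tr}(A_pY^2)-\operatorname{tr}(Y\Phi_p(Y))-\operatorname{tr}(C_pY),$$

where $A_p$ is symmetric, $C_p\succeq O$, and $\Phi_p$ is any linear map that preserves positive semidefiniteness. To check this, let $Y,Z\succeq O$ with $Y\bullet Z=0$. Then $YZ=O$, and

$$Z\bullet\nabla f_p(Y)=-Z\bullet\Phi_p(Y)-Y\bullet\Phi_p(Z)-Z\bullet C_p\le0.$$

For completely positive $\Phi_p$, this class can also be obtained from Lieb's concavity theorem [L73].

**A mixed case.** Consider $\pm\|x\|^2$, $\pm x_1,\dots,\pm x_{n-1}$ and $\|x-y\|^2$. Theorem 3.2 applies with $D=\{x:x_n\ge0\}$ and $\psi(u)=(0,\dots,0,\|u\|)$. This recovers the known exactness for spheres whose centers lie in a hyperplane (compare [Be07]).

### 5.3 Equality constraints

An equality constraint puts both signs of a function into Γ. The existence of a stable set then reduces to Vinberg's criterion for invariant cones of linear groups [V80]. We include the short argument.

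**Corollary 5.3.** *Let $Q^1,\dots,Q^m$ be symmetric $n\times n$ matrices with no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Let $\mathfrak g$ be the Lie algebra they generate, and let $\mathfrak k$ consist of its skew-symmetric elements. The family*

$$\{\pm\|x\|^2,\ \pm x^TQ^1x,\dots,\pm x^TQ^mx,\ \|x-y\|^2\}$$

*is exact if and only if the matrices in $\mathfrak k$ have a common nonzero null vector.*

*Proof.* Suppose that the family is exact. It is not convex, so by Lemma 3.5 the set $D$ of Theorem 3.2 is line-free. For $Q\in\{I,Q^1,\dots,Q^m\}$ and small $|t|$, stability applied to $tx^TQx+\|x-z\|^2$ gives

$$(I+tQ)^{-1}D\subseteq D.$$

Iterating and taking limits gives $\exp(tQ)D=D$ for all real $t$. Thus $D$ is a cone, and the Lie algebra of its linear automorphism group contains $\mathfrak g$.

For $K\in\mathfrak k$, the rotations $\exp(tK)$ preserve $D$. They therefore fix the centroid $w$ of the intersection of $D$ with the unit ball, so $Kw=0$. The point $w$ is interior to a line-free cone, so it is nonzero.

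Conversely, suppose $\mathfrak kw=\{0\}$ with $w\ne0$. Let $G$ be the connected matrix group with Lie algebra $\mathfrak g$. Both are closed under transposition. By the Cartan decomposition [Kn02], every $M\in G$ has the form $\exp(P)R$, where $P$ is symmetric and $R$ is a product of exponentials of elements of $\mathfrak k$. Hence

$$w^TMw=w^T\exp(P)w>0.$$

The orbit $Gw$ is therefore acute, and it spans $\mathbb R^n$ by irreducibility. Its closed conic hull is line-free, has nonempty interior, and is invariant under all $\exp(tQ^p)$. This cone satisfies (2). ∎

For example, let $Q^1=\operatorname{diag}(0,1,3)$ and let $Q^2$ be the $3\times3$ all-ones matrix. By Brickman's theorem [Br61], the joint range of $\|x\|^2$ and two quadratic forms on $\mathbb R^3$ is a convex cone. So the family is exact if $\|x-y\|^2$ is left out.

Taking the commutator of $Q^2$ with $Q^1$ one, three and five times gives a basis of all skew-symmetric $3\times3$ matrices. Once distance constraints are allowed, the family is therefore inexact, and Theorem 4.1(b) applies. Exactness that comes from having few constraints need not survive coupling.

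### 5.4 Undecidability

The criteria above cannot be extended to an algorithm for all families. Protasov [P10] proved a related result for common invariant cones of general matrices. Here a stable cone must also be invariant under the transposes, and the construction has to allow for this.

**Theorem 5.4.** *For some fixed $n$, no algorithm decides, given rational $n\times n$ matrices $B_0,B_1,B_2$, whether the following family is exact:*

$$\Gamma=\{\|x\|^2,\ \|x-y\|^2,\ -x^TB_0y,\ -x^TB_1y,\ -x^TB_2y\}.$$

*Proof.* For some fixed $n_0$, it is undecidable whether rational $n_0\times n_0$ matrices $A_1,A_2$ and rational vectors $\alpha,\beta$ satisfy

$$\beta^TA_{j_1}\cdots A_{j_l}\alpha\ge0\quad\text{for all }l\ge0,\ j_1,\dots,j_l\in\{1,2\}.\tag{8}$$

This follows from the undecidability of strict threshold emptiness for two-letter probabilistic automata of fixed dimension [BC03], by absorbing the threshold into the acceptance vector. After positive scaling, we may assume that $A_1,A_2,\alpha,\beta$ have norm at most one.

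Put $n=n_0+2$ and

$$M_j=A_j\oplus\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad a=(\alpha,1,0),\qquad c=(\beta,0,1).$$

Let $\mathcal M$ be the set of all products of $M_1,M_2,M_1^T,M_2^T$, including the identity. The lower block of such a product has diagonal entries at least 1. Its $(2,1)$ entry is 0 if no transposed factor occurs, and at least 1 otherwise.

Thus $a^TMa\ge0$ and $c^TMc\ge0$ for all $M\in\mathcal M$. Also $c^TMa\ge0$ if a transposed factor occurs. In the remaining case, $c^TMa$ is the number in (8). Hence (8) holds exactly when the set $\mathcal O=\mathcal Ma\cup\mathcal Mc$ is acute.

The orthogonal projection Π onto $\operatorname{span}\mathcal O$ is rational and computable, and it commutes with $M_1$ and $M_2$. Set

$$B_0=ac^T,\qquad B_1=M_1\Pi,\qquad B_2=M_2\Pi.$$

By Lemma 3.3, a closed convex set $D$ is stable exactly when

$$0\in D,\qquad B_jD\cup B_j^TD\subseteq\operatorname{rec}D\quad(j=0,1,2).\tag{9}$$

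Suppose that (8) holds. The cone $D=\{x:o^Tx\ge0\text{ for all }o\in\mathcal O\}$ contains $\mathcal O$. It has nonempty interior, since it is dual to a closed acute cone, and it satisfies (9). All $B_j$ vanish on $\operatorname{lin}D=\mathcal O^\perp$, so (C2) holds with $\psi=0$. Thus Γ is exact.

Conversely, let Γ be exact, and take $D,L,\psi$ from Theorem 3.2. If $a\in L$, then $\pm B_0^Ta\in\operatorname{rec}D$, so $c\in L$. Condition (C2) for $-x^TB_0y$ at $(a,c)$ would then give $0\le-\|a\|^2\|c\|^2$. Hence $a\notin L$.

Choose $y\in D$ with $c^Ty\ne0$, and let σ be the sign of $c^Ty$. By (9), $\sigma a\in\operatorname{rec}D$. Since $a\notin L$, we have $-\sigma a\notin\operatorname{rec}D$. As $\operatorname{rec}D\subseteq D$, repeated use of (9) gives

$$(\beta^TA_{j_1}\cdots A_{j_l}\alpha)\,\sigma a=B_0B_{j_1}\cdots B_{j_l}(\sigma a)\in\operatorname{rec}D.$$

This forces (8). ∎

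## 6 Safety verification of neural networks

Let $\varphi(t)=\max\{0,t\}$.

**Example 6.1.** Consider $y=\varphi(x-1)$ on the ball $|x|\le1$, where the output is identically zero. The usual formulation is

$$x^2\le1,\qquad y\ge0,\qquad y\ge x-1,\qquad y(y-x+1)\le0.$$

Take $e=(1,0)$. Assign the Gram vector $u=(1/2,\sqrt3/2)$ to $x$, and $v=u/2$ to $y$. Then

$$\|u\|^2=1,\qquad e^Tu=\tfrac12,\qquad e^Tv=\tfrac14,\qquad v^T(v-u+e)=0.$$

All relaxed constraints hold, and the relaxed output is $1/4$. With one neuron, there are no cuts between pairs of neurons to exclude this point.

The relaxation for maximizing $y$ is therefore not exact, contrary to the ellipsoidal case of the theorem in [AKY25]. That argument treats the coefficients obtained from its inner problem as constants, although they depend on the outer variables. Zhang [Z20] found one-neuron gaps in a related formulation.

Corollary 5.2 gives a valid statement under sign restrictions, at any depth. Center the input ball at the origin, absorbing its center into the biases. Compute units $y_1,\dots,y_n$ in order. Unit $j$ has preactivations

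$$z_{jl}=w_{jl}^Tx+a_{jl}^Ty+b_{jl},\qquad l\in[r_j],$$

where $a_{jl}$ is supported on earlier units. We allow two kinds of unit.

| Unit | Quadratic constraints used |
|---|---|
| $y_j=\varphi(\min_lz_{jl})$ | $y_j^2-y_jz_{jl}\le0$ for all $l$ |
| $y_j=(\sum_lz_{jl}^2)^{1/2}$ | $y_j^2-\sum_lz_{jl}^2\le0$ |

These include ReLU, clipped ReLU, absolute value and $\ell_2$-pooling.

**Corollary 6.2.** *Suppose that the vectors $w_{jl}$ form an acute set, and that all $a_{jl}$ and $b_{jl}$ are nonnegative. For every $c\ge0$ and $\rho>0$, the SDP relaxation of maximizing $c^Ty$ subject to the constraints above and $\|x\|^2\le\rho^2$ equals the true maximum of $c^Ty$ over the input ball.*

*Proof.* Let $C$ be the cone generated by the vectors $w_{jl}$ and an orthonormal basis of their orthogonal complement. Then $D=C\times\mathbb R_+^n$ is a closed acute cone with nonempty interior.

Each of the affine functions $y_j$ and $z_{jl}$ is nonnegative on $D$ and has its gradient in $D$. So the gradients of $y_jz_{jl}$, $z_{jl}^2$ and $c^Ty$ lie in $D$ at every point of $D$. The gradients of $y_j^2$ and $\|x\|^2$ are orthogonal to all normal vectors at that point. Thus Corollary 5.2 applies with objective $-c^Ty$, and the SDP value is the maximum over feasible points in $D$.

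At such a point all preactivations are nonnegative, and each $y_j$ is at most its unit function of these preactivations. The unit functions are monotone on nonnegative arguments. By induction, $y_j$ is at most the true activation at $x$. Hence the SDP value is at most the true maximum. The reverse inequality holds because true activations satisfy the constraints. ∎

Adding valid constraints preserves this equality. Example 6.1 shows that the condition on the biases cannot simply be dropped.

## 7 Conclusion

For families that contain the squared norms, exactness under all compositions and right-hand sides is equivalent to a rule that makes Gram vectors collinear, one variable at a time. With nondegenerate couplings, such a rule exists exactly under (C1) and (C2). A rational family without such a rule has an NP-hard approximate feasibility problem.

Two questions remain. The first is to classify families in which some right-hand sides are fixed, as they are in the ReLU complementarity constraint. Our sufficient conditions apply to such families, but our converses do not. The second is to bound the relaxation gap when the sets in Theorem 3.2 are only approximately stable.
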